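# Which Linear Features Preserve Implicit Exploration? A Characterization for Tie-Free MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Tabular REINFORCE finds an optimal policy without bonuses or exploring starts. We determine which log-linear policies keep this property. With Robbins–Monro step sizes, a feature map gives almost sure convergence to the optimum on every tie-free episodic MDP if and only if two conditions hold. Action-feature differences at distinct states must be orthogonal, and the action features at each state must form a simplex with no obtuse dihedral angle. The same conditions characterize convergence of the exact gradient flow from every initialization, and they are necessary for constant step sizes. Thus any generalization across states, however weak, voids the guarantee. When the conditions hold, each state behaves as a resistor network, and we obtain the exact asymptotic use of every action.

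We also quantify how nearly orthogonal the features must be. On a deterministic two-action chain of large horizon $H$, take Gaussian features of any dimension between $H^3$ and an exponential tower of height $H-O(\log H)$. With high probability, REINFORCE from zero with steps at most one has value at most $2/H^2$ forever, although the optimum is $1$. The exact gradient flow fails in the same way, and for that flow a tower of height $H+O(\log H)$ suffices for near-optimality.

## 1 Introduction

REINFORCE (Williams, 1992; Sutton et al., 1999) explores only through the randomness of its own policy. With one logit per state–action pair, that is enough. Robertson et al. (2025) prove almost sure convergence to the optimal value in finite-horizon MDPs at any constant step size. Anonymous (2026) makes the mechanism quantitative: an action must be used in order to be suppressed, so every reachable state keeps being visited. This gives $O_{\mathcal M}(\log^2K)$ regret over $K$ episodes, after a delay that can be a tower in the horizon. That paper leaves function approximation open.

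For log-linear policies, Mei et al. (2023) and Lin et al. (2025) give convergence conditions in bandits that depend on the rewards. Features, however, are usually chosen before the rewards and transitions are known. We therefore ask:

> *For which feature maps does implicit exploration succeed regardless of the MDP? How close to tabular must other features be to succeed at a given horizon?*

**Challenge.** With shared parameters, an action can lose probability without being used. Expressivity does not settle the matter, since all linearly independent feature maps represent the same policies. The question is whether the total use of each action diverges, and in borderline cases it diverges only as an iterated logarithm. We address this through two contributions.

**Contribution 1: Exploration as Conduction in a Resistor Network.** When the two conditions hold, the logits at a state are the potentials of a resistor network on its actions, and the updates add charge to the nodes. We prove that infinite use spreads outward from the dominant action, losing one logarithm per edge, and that no suboptimal action can stay dominant.

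**Contribution 2: Exploitation Suppresses Coupled Actions.** Exploiting one action drives the parameter to infinity in a maximum-margin direction. Deviations from that action have probability of order $1/t$, which is barely nonsummable. Any coupling to a second state multiplies this rate by a negative power of $t$ and makes it summable. A barrier function turns this into permanent failure.

Together these give a necessary and sufficient condition (Theorem 3.1). With two or more states, the feature maps satisfying it form a nowhere dense set of measure zero. Overparameterization is a very weak remedy: for the exact gradient flow, the number of random features needed at horizon $H$ is a tower of height $H\pm O(\log H)$ (Theorems 5.2 and 5.3).

Section 2 gives the setting, Sections 3 and 4 the characterization and its techniques, and Section 5 the quantitative bounds. Appendices A–D contain the proofs. Appendices E and F cover related work and limitations.

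## 2 Setting and Algorithm

### 2.1 MDP and Notation

Fix finite sets $\mathcal S$ and $\mathcal A$, with $A:=|\mathcal A|\ge2$. An MDP on $(\mathcal S,\mathcal A)$ has an initial distribution $\rho$, deterministic rewards in $[0,1]$, and transition probabilities with $\sum_xP(x\mid s,a)\le1$. The missing mass ends the episode. The transition graph is acyclic, and the horizon $H$ is the largest number of states on a path. Stage-indexed MDPs are a special case. Conversely, inserting pass-through states makes any such MDP stage-indexed.

We use the standard $V^\pi,Q^\pi,J(\pi)$ and their optimal versions. The probability of visiting $s$ is $d^\pi(s)$. With $\Delta(s,a):=V^\star(s)-Q^\star(s,a)$, the regret of a policy is
$$\mathcal R(\pi):=J^\star-J(\pi)=\sum_{s,a}d^\pi(s)\pi(a\mid s)\Delta(s,a).$$
An MDP is *tie-free* if the values $Q^\star(s,\cdot)$ are pairwise distinct at each reachable state. This holds for almost every reward function. We write $\log^{\circ j}$ and $\exp^{\circ j}$ for iterates, and $\mathrm{tow}(j):=\exp^{\circ j}(1)$.

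### 2.2 REINFORCE with Linear Features

A feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^m$ defines logits $\theta_s(a)=\langle\phi(s,a),w\rangle$ and a policy $\pi_w(a\mid s)\propto e^{\theta_s(a)}$. In episode $k$, REINFORCE samples one trajectory from $\pi_k:=\pi_{w_k}$, computes its returns-to-go $G_{k,h}$, and sets
$$w_{k+1}=w_k+\eta_k\widehat g_k,\qquad \widehat g_k:=\sum_hG_{k,h}\nabla\log\pi_{w_k}(A_{k,h}\mid S_{k,h}).$$
A *schedule* is a deterministic positive sequence with $\sum\eta_k=\infty$. It is *Robbins–Monro* if also $\sum\eta_k^2<\infty$.

**Mean Update and Mean Flow.** The estimator is bounded and has conditional mean $\nabla J(w_k)$, where
$$\nabla J(w)=\sum_sd^{\pi}(s)\sum_a\pi(a\mid s)\big(Q^\pi(s,a)-V^\pi(s)\big)\phi(s,a),\qquad\pi=\pi_w. \tag{1}$$
The *mean flow* is $\dot w=\nabla J(w)$. For REINFORCE, put $t_k=\sum_{j<k}\eta_j$ and $w(t)=w_k$ on $[t_k,t_{k+1})$. Along either path, cumulative occupancy and cumulative use are
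$$T_s(t):=\int_0^td^\pi(s),\qquad N_{s,a}(t):=\int_0^td^\pi(s)\pi(a\mid s).$$

Let $E_s:=\operatorname{span}\{\phi(s,a)-\phi(s,b):a,b\in\mathcal A\}$. If $\dim E_s=A-1$, the features at $s$ are the vertices of a simplex. There are then unique vectors $v_{s,a}\in E_s$ with
$$\langle v_{s,a},\phi(s,b)-\phi(s,c)\rangle=\mathbf 1\{a=b\}-\mathbf 1\{a=c\}. \tag{2}$$
They are inward normals to the facets. Their Gram matrix $L_s(a,b):=\langle v_{s,a},v_{s,b}\rangle$ is positive semidefinite, and by (2) its kernel consists of the constant vectors.

**Definition 2.1 (Laplacian features).** A feature map is *Laplacian* if:

- **(O)** $E_s\perp E_{s'}$ for all $s\ne s'$.
- **(L)** At every state, $\dim E_s=A-1$ and $L_s(a,b)\le0$ for all $a\neq b$.

Condition (L) says that the simplex has no obtuse dihedral angle. Equivalently, $L_s$ is the Laplacian of a connected *action graph* with edge weights $-L_s(a,b)$ (Fiedler, 2011). One-hot features give the complete graph with weights $1/A$. Fixing one logit to zero gives a star. Thermometer coding of ordered actions gives a path.

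## 3 Main Results

### 3.1 Characterization

**Theorem 3.1 (Characterization).** *Fix a feature map $\phi$ and a Robbins–Monro schedule. The following are equivalent.*

1. *$\phi$ is Laplacian.*
2. *On every tie-free MDP, REINFORCE from $w_1=0$ satisfies $J(\pi_k)\to J^\star$ almost surely.*
3. *On every tie-free MDP, the mean flow from every initial point satisfies $J\to J^\star$.*

This follows at once from the next two theorems.

**Theorem 3.2 (Convergence and exploration rates).** *Let $\phi$ be Laplacian and let the MDP be tie-free, with optimal actions $b_s$. From any initial point, the following holds along the mean flow, and almost surely along REINFORCE with a Robbins–Monro schedule.*

*Every reachable state has $T_s(t)\to\infty$ and $\pi(b_s\mid s)\to1$. Suppose $a$ is $j\ge1$ edges from $b_s$ in the action graph, and let $\alpha_{s,a}$ be the total weight of its edges to actions at distance $j-1$. Then*
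$$N_{s,a}(t)\sim\frac{\alpha_{s,a}}{\Delta(s,a)}\log^{\circ j}T_s(t),\qquad \int_0^t\mathcal R\sim\Big(\sum_{s:\,d^{\pi^\star}(s)>0}\|v_{s,b_s}\|^2\Big)\log t. \tag{3}$$

**Theorem 3.3 (Failure).** *Suppose $\phi$ is not Laplacian, and let $\bar\eta>0$. There are a constant $c>0$ and a deterministic tie-free MDP of horizon at most two with the following properties.*

1. *From a nonempty open set of initial points, the mean flow has $\mathcal R\ge c$ at all times.*
2. *For every schedule bounded by $\bar\eta$ and every initial point, with positive probability REINFORCE has $\mathcal R(\pi_k)\ge c$ for all large $k$.*

### 3.2 Constant Steps and Linear Heads

Theorem 3.3 includes constant steps. This settles the constant-step case for a linear head on a fixed normalized state representation.

**Corollary 3.4 (Linear heads).** *Let $\phi(s,a)=x(s)\otimes e_a$ with $\|x(s)\|=1$, and fix any constant step size. REINFORCE from zero converges almost surely to the optimal value on every MDP if and only if the vectors $x(s)$ are pairwise orthogonal.*

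*Proof.* If two of them are not orthogonal, (O) fails and Theorem 3.3 applies. Otherwise the logits follow tabular REINFORCE. Robertson et al. (2025) prove that this algorithm converges almost surely to the optimal value, in any finite-horizon MDP with bounded rewards and at any constant step size. □

## 4 Main Techniques

### 4.1 Conduction Along the Action Graph

By (2), the projection of $w$ onto $E_s$ is $\sum_a\theta_s(a)v_{s,a}$. The term of (1) indexed by $s$ lies in $E_s$, because its coefficients sum to zero. For Laplacian features we therefore have
$$(L_s\theta_s)_a=\langle v_{s,a},w\rangle,\qquad \langle v_{s,a},\nabla J\rangle=d^\pi(s)\pi(a\mid s)\big(Q^\pi(s,a)-V^\pi(s)\big). \tag{4}$$
The logits are potentials, and the charges $L_s\theta_s$ obey the tabular equation. Once an action dominates, we treat it as the ground. The logit gaps $x_c$ to the other actions then obey the system below, where $\kappa_c<0$ means that $c$ is better than the dominant action.

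**Lemma 4.1 (Conduction).** *Let $\mathcal L$ be the Laplacian of a connected weighted graph, with the row and column of a ground vertex deleted. Let $x$ be locally Lipschitz on $[t_0,\infty)$, and suppose that for each nonground vertex $c$,*
$$(\mathcal Lx'(t))_c=\big(\kappa_c+o(1)\big)e^{-x_c(t)}\quad\text{a.e.},\qquad\kappa_c\ne0 .$$
*Then every $\kappa_c$ is positive. If $c$ is $j$ edges from the ground and has total weight $\alpha_c$ to vertices at distance $j-1$, then*
$$e^{-x_c(t)}\sim\frac{\alpha_c}{\kappa_c}\,\frac{d}{dt}\log^{\circ j}t .$$

The lemma excludes both ways in which learning could fail: a better action remaining rare, and an action having finite total use. Backward induction over states then gives Theorem 3.2 (Appendix A).

### 4.2 Maximum-Margin Directions

Fix $(s,b)$ and put $\psi_c=\phi(s,b)-\phi(s,c)$ for $c\ne b$. When the constraints $\langle v,\psi_c\rangle\ge1$ are feasible, let $v$ be their minimum-norm solution. The optimality conditions give
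$$v=\sum_c\mu_c\psi_c,\qquad\mu_c\ge0,\qquad\sum_c\mu_c=\|v\|^2, \tag{5}$$
with $\mu_c=0$ on slack constraints. This is the direction in which exploiting $b$ moves the parameter.

**Lemma 4.2 (Three obstructions).** *If $\phi$ is not Laplacian, then for some $(s,b)$ one of the following holds:*

- *(i) the constraints are infeasible;*
- *(ii) some constraint is slack at $v$;*
- *(iii) $v\not\perp E_{s'}$ for some $s'\ne s$.*

*Proof.* Suppose none of these ever holds. For each $(s,b)$, the vector $v$ lies in $E_s$ and makes all constraints tight, so it solves (2) for the action $b$. Hence $\dim E_s=A-1$ and $v=v_{s,b}$. By (2) and (5), $L_s(a,b)=-\mu_a\le0$ for $a\ne b$. The vectors $v_{s,b}$ span $E_s$, so (O) also holds. □

In case (i), the policy cannot favor $b$. In the other two cases, moving along $v$ suppresses some trajectory faster than it suppresses deviations from $b$ overall. Appendix B places the best reward on that trajectory.

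## 5 Lower Bounds and the Scope of Overparameterization

The failure probability in Theorem 3.3 may be small. With two actions, one more state makes failure overwhelmingly likely, and it also defeats exact gradients started from zero.

**Theorem 5.1 (Failure from zero).** *Let $A=2$ and $|\mathcal S|\ge3$, and suppose (O) fails. For all $\delta,\bar\eta>0$ there are $c>0$ and a deterministic tie-free MDP of horizon three such that, from zero initialization, $\mathcal R\ge c$ at all large times. This holds for the mean flow. It holds with probability at least $1-\delta$ for REINFORCE with any schedule bounded by $\bar\eta$.*

That MDP depends on the features. The next one does not, and its gaps are close to one. By *Gaussian features* we mean independent vectors $\phi(s,a)\sim\mathcal N(0,I_m/m)$, which become orthonormal as $m\to\infty$.

**Theorem 5.2 (Tower dimension is necessary).** *For all sufficiently large $H$, there is a deterministic two-action chain with $H$ states, $J^\star=1$, and all suboptimal gaps at least $1-H^{-2}$, with the following property. Take Gaussian features with*
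$$H^3\le m\le\mathrm{tow}\big(H-1000\lceil\log H\rceil-1\big).$$
*Run REINFORCE from zero with any steps $\eta_k\in[0,1]$, which may depend on the features and on past episodes. With probability at least $1-1/H$,*
$$\sup_{k\ge1}J(\pi_k)\le2/H^2 .$$
*The same holds for the mean flow from zero.*

On the event in the proof, the features represent every policy with full support. The failure is therefore not an approximation error. For the mean flow, the height of the tower is nearly optimal.

**Theorem 5.3 (Tower dimension suffices).** *Let $\varepsilon\in(0,1)$ and $\Lambda:=12AH^3|\mathcal S|/\varepsilon$. Suppose the Gram matrix $\Gamma$ of the features satisfies*
$$\|\Gamma-I\|_{\rm op}\le1/\exp^{\circ(H+2)}(2\Lambda).$$
*Then on every MDP of horizon at most $H$, with or without ties, the mean flow from zero has $\mathcal R\le\varepsilon$ at all large times. Gaussian features with $m\ge\exp^{\circ(H+3)}(2\Lambda)$ meet the hypothesis with probability at least $1-\varepsilon$.*

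## 6 Conclusion

On tie-free MDPs, with the mean flow or Robbins–Monro steps, implicit exploration succeeds universally exactly for Laplacian features. Actions within a state may share parameters through any connected resistor network. States may share no direction that affects their policies. Making random features wider restores near-optimality of the mean flow only at a dimension that is a tower in the horizon. A guarantee for features that generalize across states must therefore restrict the MDP or change the algorithm.

## A Proof of Convergence for Laplacian Features

### A.1 Proof of Lemma 4.1

We induct on the number $n$ of nonground vertices. The matrix $G=\mathcal L^{-1}$ is positive definite. Put $f_c=\kappa_ce^{-x_c}$, so that
$$x'=Gf+o(\|f\|),\qquad f_c'=-f_cx_c' .$$

**Step 1: $tf(t)$ is bounded.** Let $D=\sum_cf_c$. There are $\mu,C>0$ such that, for large $t$,
$$D'\le-\mu\|f\|^2\le-\frac\mu nD^2,\qquad\big|(1/\|f\|)'\big|\le C .$$
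If $D\le0$ at a large time, then $D$ becomes negative and reaches $-\infty$ in finite time, which is impossible. Hence $0<D(t)=O(1/t)$. The second inequality gives $\|f(t+r)\|\ge(\|f(t)\|^{-1}+Cr)^{-1}$. Therefore
$$\frac{\|f(t)\|}{C}\le\int_t^\infty\|f\|^2\le\frac{D(t)}\mu=O(1/t).$$

**Step 2: $tf(t)$ converges.** Put $\xi=tf$, $\tau=\log t$ and $\xi^\star=\mathcal L\mathbf 1$. The entry $\xi^\star_c\ge0$ is the weight from $c$ to the ground. Since $\xi$ is bounded and $G\xi^\star=\mathbf 1$,
$$\frac{d}{d\tau}\log|\xi_c|=\big(G(\xi^\star-\xi)\big)_c+o(1).$$
In particular, $d\xi/d\tau$ is bounded. We use Volterra's function (Hofbauer & Sigmund, 1998), allowing coordinates of either sign:
$$\Psi(\xi)=\sum_c\xi_c-\sum_{c:\,\xi_c^\star>0}\xi^\star_c\log|\xi_c|,\qquad\frac{d\Psi}{d\tau}=-(\xi-\xi^\star)^\top G(\xi-\xi^\star)+o(1).$$
It is bounded below along the path and continuous near $\xi^\star$.

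Fix $\varepsilon>0$. Because the speed is bounded, every late crossing of the shell $\varepsilon/2\le\|\xi-\xi^\star\|\le\varepsilon$ lowers $\Psi$ by at least some $c_\varepsilon>0$. Choose a ball around $\xi^\star$ of radius less than $\varepsilon/2$ on which $\Psi$ varies by less than $c_\varepsilon$.

At late times, $\Psi$ decreases at a uniform rate outside this ball. So the path enters the ball, and it returns after each exit. A late excursion reaching distance $\varepsilon$ would lose too much of $\Psi$ to return. Thus $\xi\to\xi^\star$.

Let $I$ be the set of neighbors of the ground, which is nonempty. For $c\in I$ we have shown $t\kappa_ce^{-x_c}\to\alpha_c>0$. This is the claim for $j=1$.

**Step 3: merge $I$ into the ground.** Let $R$ be the set of remaining vertices, and put $y=x-\tau\mathbf 1$. Then $y_I$ has a finite limit $y_I^\infty$. Also $(\mathcal Lx)_R=(\mathcal Ly)_R$, because $\xi^\star_R=0$. Define
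$$\hat x=y_R+\mathcal L_{RR}^{-1}\mathcal L_{RI}(y_I-y_I^\infty)=y_R+o(1).$$
The vectors $\mathcal L_{RR}\hat x$ and $(\mathcal Lx)_R$ differ by a constant. Hence
$$\Big(\mathcal L_{RR}\frac{d\hat x}{d\tau}\Big)_c=t\big(\kappa_c+o(1)\big)e^{-x_c}=\big(\kappa_c+o(1)\big)e^{-\hat x_c}.$$
The matrix $\mathcal L_{RR}$ is the grounded Laplacian of the graph with $I$ merged into the ground. Merging lowers each remaining distance by one and preserves each $\alpha_c$. By induction, $\kappa_c>0$ and $e^{-\hat x_c}\sim(\alpha_c/\kappa_c)\frac d{d\tau}\log^{\circ(j-1)}\tau$. Since $e^{-x_c}\sim e^{-\hat x_c}/t$, the lemma follows. □

### A.2 Proof of Theorem 3.2

We use only the following property of the path:
$$w(t)-\int_0^t\nabla J(w(r))\,dr\quad\text{converges as }t\to\infty. \tag{A.1}$$
It is trivial for the mean flow. For REINFORCE, the expression equals $w_1+\sum_{j<k}\eta_j(\widehat g_j-\nabla J(w_j))+O(\eta_k)$ on $[t_k,t_{k+1})$. This martingale is bounded in $L^2$, so (A.1) holds almost surely.

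**Claim.** If $T_s(\infty)=\infty$, then every action at $s$ has infinite use, $\pi(b_s\mid s)\to1$, $V^\pi(s)\to V^\star(s)$, and the first formula in (3) holds.

We prove the claim by backward induction along the acyclic graph. Let $U=\{a:N_{s,a}(\infty)=\infty\}$ and $q_a=Q^\star(s,a)$. Every successor of an action $a\in U$ has infinite occupancy. By induction, $Q^\pi(s,a)\to q_a$ for $a\in U$.

Use $T_s$ as the time variable and suppress $s$. Then $\pi(U^c)$ is integrable. By (4) and (A.1), there is a Lipschitz path $u$ with zero coordinate sum such that
$$u=L\theta+o(1),\qquad u_a'=\pi_a(Q_a-V)=\sum_c\pi_a\pi_c(Q_a-Q_c).$$
Let $\tilde\pi$ be the softmax of $L^+u$, where $L^+$ is the pseudoinverse. Then $\tilde\pi_a/\pi_a\to1$ for every $a$.

**Step 1: one action dominates.** Define
$$F=\sum_a\tilde\pi_aq_a,\qquad\gamma_a=\tilde\pi_a(q_a-F),\qquad\sigma=\sum_{a\ne c}\tilde\pi_a\tilde\pi_c .$$
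Separating the pairs inside $U$ from the other pairs gives $u'=\gamma+o(\sigma)+O(\pi(U^c))$. Since the $q_a$ are distinct,
$$\langle\gamma,q\rangle=\tfrac12\sum_{a\ne c}\tilde\pi_a\tilde\pi_c(q_a-q_c)^2$$
is at least a constant times $\sigma$, and so is $\|\gamma\|$. The matrix $L^+$ is positive definite on zero-sum vectors. Thus, at large times,
$$F'=\gamma^\top L^+u'\ge c_1\sigma^2-C\pi(U^c)$$
for some $c_1>0$.

As $F$ is bounded, $\int\sigma^2<\infty$. As $\sigma$ is Lipschitz, $\sigma\to0$. Continuity of $\tilde\pi$ now gives a single action $b$ with $\pi_b\to1$. Necessarily $b\in U$ and $V\to q_b$.

**Step 2: apply the conduction lemma.** For $c\notin U$, the limit $u_c(\infty)$ exists. For $c\ne b$, define
$$\omega_c(t)=\begin{cases}-u_c(t),&c\in U,\\[2pt] -u_c(\infty)-\int_t^\infty\pi_c,&c\notin U.\end{cases}$$
In both cases $\omega_c=-(L\theta)_c+o(1)$.

Let $\mathcal L$ be $L$ grounded at $b$, and put $x=\mathcal L^{-1}\omega$. Since $L\mathbf 1=0$, we get $x_c=\theta_b-\theta_c+o(1)$. Hence $\pi_c\sim e^{-x_c}$, and
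$$(\mathcal Lx')_c=\big(\kappa_c+o(1)\big)e^{-x_c},\qquad\kappa_c=\begin{cases}q_b-q_c\ne0,&c\in U,\\ 1,&c\notin U.\end{cases}$$

Lemma 4.1 shows that every $\pi_c$ has infinite integral, so $U=\mathcal A$. It also gives $q_b>q_c$ for all $c\ne b$, so $b=b_s$. Integrating its asymptotic formula gives the first part of (3). This proves the claim.

**Conclusion.** Initial states have infinite occupancy, and the claim passes this property to every reachable state.

For the regret, $\int_0^t\mathcal R=\sum_{s,a}N_{s,a}\Delta(s,a)$. If $d^{\pi^\star}(s)>0$, then $\log T_s\sim\log t$. The neighbors of $b_s$ have total weight $L_s(b_s,b_s)=\|v_{s,b_s}\|^2$, and the other actions contribute $o(\log t)$. Reaching any other state requires a suboptimal action. Such a state therefore has $T_s=O(\log t)$ and contributes $O(\log\log t)$. □

## B Proof of Failure for Other Features

We prove Theorem 3.3. Take $(s,b)$ from Lemma 4.2. In case (i), $\pi_w(b\mid s)\le1/2$ for every $w$. Any tie-free one-step MDP at $s$ with optimal action $b$ then proves the theorem. We treat cases (ii) and (iii) together. Constants $C$ and $O(\cdot)$ depend only on $\phi$.

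### B.1 Construction

Episodes start at $s$. Action $b$ pays $r_0/2$ and ends the episode. One other state–action pair, the *prize*, pays $r_0$. The remaining pairs have distinct rewards in $[0,\varepsilon r_0]$. The parameters $\varepsilon\le1/8$ and $r_0\le1$ are chosen below.

- In case (ii), all actions end the episode. The prize is $(s,g)$ for a slack action $g$. Put $\zeta=\phi(s,c)-\phi(s,g)$ for a tight action $c$.
- In case (iii), all actions other than $b$ lead to $s'$, where the episode ends. Choose $g,c$ so that $\zeta=\phi(s',c)-\phi(s',g)$ has $\langle v,\zeta\rangle>0$. The prize is $(s',g)$.

Both MDPs are tie-free and have $J^\star\ge r_0$. With $p=1-\pi_w(b\mid s)$, both satisfy
$$\langle v,\zeta\rangle>0,\qquad\mathbb P_w(\text{prize})\le p\,e^{-\langle w,\zeta\rangle}. \tag{B.1}$$

### B.2 A Margin Barrier

Let $\gamma=1/\|v\|$. For a small $\sigma>0$, define
$$\lambda(w)=\log\frac{1-p}{p}=-\log\sum_{c\ne b}e^{-\langle w,\psi_c\rangle},\qquad B(w)=\lambda(w)-(1-\sigma)\gamma\|w\|.$$
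The function $\lambda$ has a bounded Hessian. Its gradient is a convex combination of the $\psi_c$, so $\langle v,\nabla\lambda\rangle\ge1$ and $\|\nabla\lambda\|\ge\gamma$. Consequently,
$$\langle\nabla B,\nabla\lambda\rangle\ge\|\nabla\lambda\|^2-(1-\sigma)\gamma\|\nabla\lambda\|\ge\sigma\gamma^2. \tag{B.2}$$

For $B_0>0$, let $\Omega=\{B>B_0\}$. This set is open, and it is nonempty because $B(tv)=\sigma t-O(1)$. By (5), $\lambda(w)\le\min_c\langle w,\psi_c\rangle\le\gamma^2\langle w,v\rangle$. Thus on $\Omega$,
$$\cos\angle(w,v)\ge1-\sigma,\qquad\|w\|\ge B_0/\gamma,\qquad p\le e^{-B_0}.$$

Fix $\sigma$ so small that the first inequality forces $\langle w,\zeta\rangle\ge c_0\|w\|$ for some $c_0>0$. Given $\varepsilon$, (B.1) lets us take $B_0$ so large that on $\Omega$,
$$p\le\varepsilon,\qquad\mathbb P_w(\text{prize})\le\varepsilon p,\qquad\|w\|\ge1 .$$
In particular, $J\le r_0/2+2r_0p\le3r_0/4$ on $\Omega$.

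An episode that takes $b$ has $\widehat g=\frac12r_0p\nabla\lambda$. Every other episode has $\|\widehat g\|\le Cr_0$, and $\|\widehat g\|\le C\varepsilon r_0$ unless it collects the prize. So on $\Omega$,
$$\nabla J=\tfrac12r_0p\big(\nabla\lambda+O(\varepsilon)\big),\qquad\mathbb E\|\widehat g\|^2\le Cr_0^2p .$$
By (B.2), we can fix $\varepsilon$ so that $\langle\nabla B,\nabla J\rangle\ge r_0p\sigma\gamma^2/4$ on $\Omega$. The mean flow therefore never leaves $\Omega$, which proves part 1.

### B.3 The Sampled Iterates

For $\|w\|\ge1$, a displacement $\delta$ changes $B$ by an amount $\Delta B$ with
$$\Delta B\ge\langle\nabla B,\delta\rangle-C\|\delta\|^2,\qquad|\Delta B|\le C\|\delta\| .$$
Use $e^{-x}\le1-x+x^2$ for $|x|\le1$. If $r_0\bar\eta$ is small enough, then on $\Omega$,
$$\mathbb E\,e^{-\Delta B}\le1-\eta_kr_0p\sigma\gamma^2/4+C\eta_k^2r_0^2p\le1 .$$
So $e^{-B(w_k)}$, stopped on leaving $\Omega$, is a supermartingale. From any point with $B\ge B_0+1$, the iterates stay in $\Omega$ forever with probability at least $1-1/e$.

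It remains to reach such a point. Consider the path on which every episode takes $b$. It satisfies $w_{k+1}=w_k+h_k\nabla\lambda(w_k)$ with $h_k=\eta_kr_0p_k/2$. The triangle inequality and the second inequality in (B.2) give
$$\Delta B\ge h_k\sigma\gamma^2-Ch_k^2\ge h_k\sigma\gamma^2/2$$
for small $r_0\bar\eta$.

If $\sum h_k$ were finite, then $w_k$ would be bounded and $p_k$ bounded below, contradicting $\sum\eta_k=\infty$. So this path reaches $B\ge B_0+1$ after finitely many episodes. That finite prefix has positive probability, which proves part 2. □

## C Lower Bounds from Zero Initialization

Both constructions are chains with the actions *go* and *stop*. Stopping ends the episode, as does either action at the last state. At state $i$, write
$$\psi_i=\phi(i,\text{go})-\phi(i,\text{stop}),\qquad z_i=\langle w,\psi_i\rangle,\qquad p_i=\frac1{1+e^{-z_i}},\qquad q_i=1-p_i,$$
and put $\Sigma_{ij}=\frac12\langle\psi_i,\psi_j\rangle$.

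### C.1 Proof of Theorem 5.1

Take three states that include a nonorthogonal pair. Number them so that $|\Sigma_{12}|$ is the largest off-diagonal magnitude. Renaming the actions at states 2 and 3 if needed, we may assume
$$\Sigma_{12}>0,\qquad\Sigma_{23}\ge0,\qquad|\Sigma_{13}|\le\Sigma_{12}.$$
Stopping at states $1,2,3$ pays $r_0(1-\kappa)$, $r_0(1-2\kappa)$ and $r_0$, respectively. Going pays zero. Then $J^\star=r_0$ and
$$J/r_0=1-\kappa-\kappa p_1(1-2p_2)-p_1p_2p_3,$$
$$\nabla J/r_0=-\kappa p_1\big[q_1\psi_1-2p_2(q_1\psi_1+q_2\psi_2)\big]-p_1p_2p_3\big[q_1\psi_1+q_2\psi_2+q_3\psi_3\big].$$

**The trap.** Let $\Omega_R=\{z_1,z_2<-R\}$. As $R\to\infty$, the first bracket tends to $\psi_1$ uniformly on $\Omega_R$. The second bracket has a nonnegative inner product with $\psi_2$. Its inner product with $\psi_1$ is at least $2(\Sigma_{11}q_1-\Sigma_{12}p_2)$. Hence there are $R,c_0>0$, independent of $\kappa$, such that on $\Omega_R$,
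$$\langle\psi_i,\nabla J\rangle\le-c_0r_0\kappa p_1\quad(i=1,2),\qquad\mathbb E\|\widehat g\|^2\le Cr_0^2p_1,\qquad\mathcal R\ge r_0\kappa .$$

So $\Omega_R$ is invariant under the mean flow. If $r_0\bar\eta$ is small relative to $\kappa$, the calculation in Appendix B.3 makes $e^{z_1}+e^{z_2}$ a supermartingale until exit. From $\Omega_{R'}$, with $R'=R+\log(4/\delta)$, the exit probability is at most $\delta/2$.

**Entry.** First let $\kappa=0$. After a time change, the flow from zero satisfies
$$\dot z_2\le-\Sigma_{22}q_2,\qquad\dot z_1\le-\Sigma_{11}q_1+\Sigma_{12}p_2 .$$
Thus $z_2$ decreases at least linearly, and $p_2$ is integrable. Then $z_1$ is bounded above, $q_1$ is bounded below, and $z_1\to-\infty$. The flow of $\nabla J/r_0$ therefore lies in $\Omega_{R'+1}$ at some finite time $t^\star$. By continuity, the same is true for a small $\kappa>0$, which we now fix.

REINFORCE follows this Lipschitz field with steps $\eta_kr_0$ and bounded noise. Up to time $t^\star$, its noise martingale has variance $O(r_0\bar\eta)$, and its total discretization error is $O(r_0\bar\eta)$. By Doob's and Grönwall's inequalities, it enters $\Omega_{R'}$ with probability at least $1-\delta/2$ when $r_0$ is small. □

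### C.2 Proof of Theorem 5.2

Set
$$\ell=\lceil\log H\rceil,\qquad n=H-1000\ell,\qquad\beta=H^{-3},\qquad\epsilon=m^{-1/2}\le H^{-3/2}.$$
Stopping at a state $i\le n$ pays $(n+1-i)\beta$. Going at state $H$ pays the *prize* $1$. All other rewards are zero. We call the states $i>n$ the *lock*. Throughout, $H$ exceeds a large absolute constant.

The first $n$ states reduce the traffic into the lock by iterated logarithms. Interference from state 1 then closes the lock before that traffic can teach it.

**Step 1: the features.** With probability $1-O(H^{-2})$:

- $\Sigma_{ii}\in[1/2,2]$ for all $i$;
- $|\Sigma_{ij}|\le\epsilon\ell$ for all $i\ne j$;
- at least $100\ell$ lock states have $\Sigma_{i1}\ge\epsilon/2$.

The first property follows from Chebyshev's inequality, since $m\Sigma_{ii}\sim\chi^2_m$. Given $\psi_j$, the entries $\Sigma_{ij}$ with $i\ne j$ are independent $\mathcal N(0,\epsilon^2\Sigma_{jj})$ variables. So the second property adds failure probability at most $H^2e^{-\ell^2/4}$. Given $\psi_1$ with $\Sigma_{11}\ge1/2$, each lock state qualifies with probability at least $1/5$. Hoeffding's inequality gives the third property.

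Fix such features. The matrix $\Sigma$ is strictly diagonally dominant, so the $\psi_i$ are linearly independent.

**Step 2: the updates.** Quantities at time $k$ sum over the episodes before $k$, and $\Delta$ denotes a one-step increment. Let $d_i=\prod_{j<i}p_j$ and $N_i=\sum\eta\,d_ip_i$. Let $Y=\sum\eta\,\mathbf 1\{\text{prize}\}$.

Let $G^0\le n\beta$ be the episode's reward with the prize replaced by zero. Define $u_j$ by
$$\Delta u_j=-2\eta\,G^0\,\mathbf 1\{j\text{ visited}\}\big(\mathbf 1\{\text{go at }j\}-p_j\big).$$
Then $u_j=0$ in the lock. Since $\sum_j|\Sigma_{ij}|\le5/2$,
$$\Big|z_i+\sum_{j\le n}\Sigma_{ij}u_j\Big|\le5Y. \tag{C.1}$$

For $j\le n$, let $U_j$ be the sum of the conditional means of $\Delta u_j$. Without the prize, stopping at $j$ is better than going by an amount in $[\beta,n\beta]$, under every policy. Hence
$$2\beta\,\eta d_jp_jq_j\le\Delta U_j\le2n\beta\,\eta d_jp_jq_j. \tag{C.2}$$
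The conditional second moment of $\Delta u_j$ is at most $4\eta^2n^2\beta^2d_jp_jq_j\le(2/H)\Delta U_j$. Also $|\Delta(u_j-U_j)|\le4/H^2$.

It follows that $\exp\big(\frac H4[\pm(u_j-U_j)-U_j/2]\big)$ is a supermartingale for each sign. With probability at least $1-2He^{-H/4}$, at all times,
$$|u_j-U_j|\le U_j/2+1\qquad(j\le n). \tag{C.3}$$
Call a time *good* if (C.3) and $Y\le1/40$ hold up to and including it. Steps 3–5 concern good times.

**Step 3: interference comes mainly from state 1.** Define the nondecreasing quantities
$$S=\epsilon U_1,\qquad W=2\epsilon\ell\sum_{j=2}^nU_j,\qquad I=3+2\ell S+W .$$
By (C.1) and (C.3), $z_i\le I-U_i/4$ for $i\le n$.

For $i\ge2$, (C.2) gives $\Delta U_i\le\min\{1,e^{z_i}\Delta N_{i-1}\}$. Hence $\Delta e^{U_i/4}\le e^I\Delta N_{i-1}$, and
$$U_i\le4I+4\log(1+N_{i-1})\qquad(2\le i\le n). \tag{C.4}$$
Since $1/q_i=1+e^{z_i}$, (C.2) also gives $\Delta N_i\le(1+e^{z_i})\Delta U_i/(2\beta)$. Because $\sum e^{-U_i/4}\Delta U_i\le4e^{1/4}<6$,
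$$N_i\le\frac{U_i+6e^I}{2\beta}\qquad(1\le i\le n). \tag{C.5}$$

Use (C.5) with $i=1$, together with $1/\beta\le\epsilon^{-2}$ and $\log(1+U_1)\le S+\log(1/\epsilon)$. This gives $\log(1+N_1)\le2I+4\log(1/\epsilon)$. As $N_{i-1}\le N_1$, (C.4) yields
$$W\le2H\epsilon\ell\big(12I+16\log(1/\epsilon)\big)\le\frac I{100\ell}.$$
Substituting into the definition of $I$,
$$I\le4+3\ell S,\qquad W\le(1+S)/25. \tag{C.6}$$

**Step 4: little traffic reaches the lock.** Put $y_i=\beta e^{-I}N_i$. By (C.5), $y_1\le Se^{-S}/(2\epsilon)+3\le m$. For $2\le i\le n$, (C.4), (C.5) and $I\ge3$ give
$$y_i\le3+2e^{-I}\big(2I+3\ell+\log(1+y_{i-1})\big)\le\ell+\tfrac1{10}\log(1+y_{i-1})\le\max\{2\ell,\log y_{i-1}\}.$$
Since $m\le\mathrm{tow}(n-1)$, we obtain $y_n\le2\ell$. By (C.6),
$$N_n+1\le e^{4\ell+3\ell S}. \tag{C.7}$$

**Step 5: the lock closes.** At a lock state with $\Sigma_{i1}\ge\epsilon/2$, (C.1), (C.3) and (C.6) give
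$$z_i\le-\frac S4+W+n\epsilon\ell+\frac18\le\frac14-\frac S8 .$$
Therefore $p_i\le\frac12e^{z_i/2}\le e^{-1/2-S/16}$. There are at least $100\ell$ such states, so
$$\prod_{i>n}p_i\le e^{-50\ell-6\ell S}. \tag{C.8}$$

**Step 6: all times are good.** The conditional mean of $\Delta Y$ is $\Delta N_n\prod_{i>n}p_i$. Group the good times by the value $j=\lfloor S\rfloor$. By (C.7) and (C.8), these conditional means sum to at most
$$\sum_{j\ge0}e^{4\ell+3\ell(j+1)}e^{-50\ell-6\ell j}\le2e^{-43\ell}.$$
Whether a time is good is known before its episode is sampled. By Markov's inequality, the probability that there is a first bad time and $Y>1/40$ there is at most $80e^{-43\ell}$.

Combining this with Steps 1 and 2, all times are good with probability at least $1-1/H$. At a good time, $J\le n\beta+e^{-50\ell}\le2/H^2$.

For the mean flow, replace sums by integrals and let $Y$ be the integral of the prize probability. Then $u_j=U_j$, and Steps 3–5 are unchanged. Step 6 bounds $Y$ itself by $2e^{-43\ell}$, so by continuity all times are good. □

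## D Proof of the Matching Upper Bound

We prove Theorem 5.3. We first bound the learning time of the tabular flow, using the inverse coordinates and local clock of Anonymous (2026). Measuring progress by each state's own occupancy costs one exponential per stage.

**The tabular flow.** For one-hot features,
$$\frac d{dt}V^\pi(s_0)=\sum_s\mathbb P_\pi(\text{visit }s\mid\text{start at }s_0)\,d^\pi(s)\sum_a\pi(a\mid s)^2\big(Q^\pi(s,a)-V^\pi(s)\big)^2\ge0 .$$
So all values are nondecreasing, as in Agarwal et al. (2021). Put
$$\varepsilon'=\frac\varepsilon{3H},\qquad p_0=\frac{\varepsilon'}{2H|\mathcal S|},\qquad B_0=1,\qquad B_h=e^{\Lambda B_{h-1}}.$$
We claim that if paths from $s$ have at most $h$ states, then $T_s\ge B_h$ implies $V^\pi(s)\ge V^\star(s)-h\varepsilon'$.

At $s$, let $X_a=e^{-\theta_s(a)}$, $Z=\sum_a1/X_a$ and $d\chi=dT_s/Z$. Then $dX_a/d\chi=V-Q_a$ and $\prod_aX_a=1$. So $X_a\le1+H\chi$ and $Z\le A(1+H\chi)^{A-1}$. Integrating,
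$$N_{s,a}=\int\frac{d\chi}{X_a}\ge\frac{\log(1+H\chi)}H,\qquad T_s\le(1+H\chi)^A .$$

Define $\chi_0$ by $1+H\chi_0=e^{HB_{h-1}/p_0}$, and fix an optimal action $a$. After $\chi_0$, every successor with transition probability at least $p_0$ has occupancy at least $B_{h-1}$. The other successors contribute error at most $\varepsilon'/2$. By induction, $Q_a\ge V^\star(s)-(h-\frac12)\varepsilon'$.

While $V<V^\star(s)-h\varepsilon'$, the positive quantity $X_a$ therefore decreases at rate at least $\varepsilon'/2$. This must end by $\chi_1=\chi_0+2(1+H\chi_0)/\varepsilon'$. Since $(1+H\chi_1)^A\le B_h$, the claim follows.

Initial states of mass below $p_0$ contribute at most $\varepsilon'/2$. So the tabular regret is at most $\varepsilon/2$ at time $t^\star=B_H/p_0$. From $2\Lambda B_h\le\exp(2\Lambda B_{h-1})$ we get $t^\star\le b:=\exp^{\circ H}(2\Lambda)$.

**Perturbation.** Let $g$ be the tabular gradient field. Returns are at most $H$, and a trajectory's score has squared norm at most $2H$. Hence $\|g\|$ and the Lipschitz constant of $g$ are at most $3H^2\le\Lambda$.

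With features, the logits solve $\dot\theta=\Gamma g(\theta)$. By Grönwall's inequality, at time $t^\star$ they are within $\|\Gamma-I\|e^{\Lambda b}$ of the tabular logits. The two values then differ by at most $\Lambda e^{\Lambda b-e^b}\le\varepsilon/2$. Since $J$ is nondecreasing along any mean flow, $\mathcal R\le\varepsilon$ from then on.

Finally, Gaussian features satisfy $\mathbb E\|\Gamma-I\|_F^2\le2(A|\mathcal S|)^2/m$. Put $y=\exp^{\circ(H+2)}(2\Lambda)$. If $m\ge e^y$, Markov's inequality bounds the probability that $\|\Gamma-I\|_{\rm op}>1/y$ by $\Lambda^2y^2e^{-y}\le\varepsilon$. □

## E Related Work

**Implicit exploration in tabular MDPs.** Agarwal et al. (2021) prove convergence of exact softmax policy gradient under a full-support initial distribution. Robertson et al. (2025) and Anonymous (2026) treat sampled trajectories without that assumption, and they are the closest earlier work. Li et al. (2023) and Anonymous (2026) construct chains with recursively amplified delays, and the first part of our chain in Appendix C.2 follows the latter. Those delays eventually end, whereas the failure in Theorem 5.2 is permanent.

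**Log-linear policies.** Mei et al. (2023) and Lin et al. (2025) show that approximation error does not decide convergence in bandits, and they give reward-dependent conditions. The condition of Lin et al. includes $\langle\phi_i-\phi_j,\phi_{a^\star}-\phi_k\rangle\ge0$ whenever action $i$ is better than both $j$ and $k$. Imposed for all reward orderings, it forces disjoint edges of the feature simplex to be orthogonal. Condition (L) instead holds on a neighborhood of the regular simplex, and it is also necessary. Their results allow low-dimensional features for particular rewards, which we do not address. Schaul et al. (2019) and Shi et al. (2026) study plateaus and traps caused by shared representations.

**Implicit bias.** Soudry et al. (2018) identify the maximum-margin direction for exponential losses, and they find iterated logarithms in degenerate cases. Lemma 4.1 with constant positive coefficients belongs to that setting. Its role here requires coefficients of both signs, vanishing perturbations, and the graph structure. Our barrier is an additive form of the smoothed margin of Lyu & Li (2020). Tightness of all margin constraints is the support-vector proliferation studied by Hsu et al. (2021).

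## F Limitations and Open Directions

**Ties and constant steps.** Sufficiency is proved for tie-free MDPs, with the mean flow or Robbins–Monro steps. We do not know whether all Laplacian features also succeed with ties or with constant steps. The rates in (3) are asymptotic and pathwise.

**The class of MDPs.** The characterization lets the MDP order the states and end episodes early. For a restricted class, such as one with a prescribed layering or with exploring starts, the conditions remain sufficient but may not be necessary.

**Quantitative scope.** The counterexamples in Theorems 3.3 and 5.1 may have small rewards and gaps. Theorem 5.2 has gaps near one, but it needs a large horizon. The matching upper bound is proved only for the mean flow.

**Learned representations.** Our features are fixed. The corresponding characterization for trained nonlinear representations remains open.
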